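# WHICH LINK SHAPES GUARANTEE COVERAGE FOR COORDINATE TESTS AND DIRECTIONAL REGRESSION?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Inverse regression methods for variable selection rely on a coverage condition that is usually assumed. We determine when it follows from the shape of the link. The response, as a function of the tested variable, is required to lie in a given class, and may vary arbitrarily with variables independent of it. Suppose the class does not depend on the origin and scale of the response. Under moment conditions, a finite set of inverse moments detects every such regression if and only if the class satisfies a finite ordered list of covariance inequalities for integer powers of the response. For normal predictors, and classes that are also free of the origin and scale of the predictor, directional regression has this guarantee exactly when the links are all increasing, all decreasing, all convex, or all concave. Links that are polynomials of degree at most $r$ in the tested predictor, with arbitrary coefficients, need exactly $2r$ inverse moments. For ordinary polynomial regression with normal predictors and errors, coverage holds up to degree two and can fail at degree three.

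*Key words and phrases:* Coverage condition, directional regression, marginal coordinate test, shape constraint, sliced average variance estimation, sliced inverse regression.

## 1. Introduction

A model-free selection procedure should find the relevant predictors without knowing the link. Let $Y=G(\mathbf X,\epsilon)$, where $\mathbf X=(X_1,\ldots,X_p)^T$ and the error $\epsilon$ is independent of $\mathbf X$. The predictor $X_i$ is *active* if the conditional distribution of $Y$ given $\mathbf X$ depends on it. Cook (2004) tested for activity using sliced inverse regression (SIR; Li (1991)). Shao, Cook, and Weisberg (2007) used sliced average variance estimation (SAVE; Cook and Weisberg (1991)). Yu and Dong (2016) combined the two through directional regression (DR; Li and Wang (2007)), aiming for a test that is safe for many links.

The consistency of these tests rests on a *coverage condition*, which requires every relevant direction to affect the first one or two moments of $\mathbf X$ given $Y$. This is an assumption about the inverse regression. An analyst is more likely to know something about the forward regression, for example that $Y$ is monotone, U-shaped, or quadratic in $X_i$. We ask which knowledge of this kind guarantees coverage.

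Call $x\mapsto G(X_1,\ldots,X_{i-1},x,X_{i+1},\ldots,X_p,\epsilon)$ a *section*. A shape restriction says that all nonconstant sections belong to a class $\mathcal F$. It leaves their dependence on the other predictors and the error unrestricted. The following results hold under the moment and growth conditions stated with each theorem.

First, Theorem 1 characterizes all classes, invariant under changes of origin and scale of $Y$, on which a given finite set of inverse moments is guaranteed to work. The tested variable can have any distribution, provided it is independent of the variables that determine the section. Slicing gives access to every transformation of $Y$, yet every such guarantee comes from finitely many covariances with integer powers of $Y$.

Second, we make the characterization explicit for classes that are also invariant under changes of origin and scale of $X_i$. For normal predictors, the maximal safe classes for SIR are the increasing and the decreasing functions. DR adds the convex and the concave functions, and nothing else. Polynomial sections of degree at most $r$ need exactly $2r$ inverse moments. For estimation of the whole central space, convexity and concavity are the only affine invariant guarantees.

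Third, we give explicit failures in polynomial regression with independent normal predictors and additive normal error. A cubic link can hide an active predictor from SIR, SAVE, and DR under every slicing. Links of higher degree can hide all but at most six of arbitrarily many active predictors.

The earlier results known to us give sufficient conditions, reformulations, or examples. Li, Zha, and Chiaromonte (2005), Li and Wang (2007), and Portier and Delyon (2013) gave conditions for exhaustive estimation. De, Nadimpalli, and Servedio (2022) studied the second inverse moment for indicators of symmetric convex sets. Damian et al. (2024) constructed smooth single-index links with arbitrarily many uninformative inverse moments, while Cornacchia, Mikulincer, and Mossel (2025) showed that a random shift removes such degeneracy. For polynomial links, Chen and Meka (2020) and Damian, Lee, and Bruna (2025) recovered the index space from second moments by repeatedly conditioning on the directions already found. Our examples show that one pass need not suffice. The use of covariances with $Y$ and its powers goes back to Li (1992) and Yin and Cook (2002). Our main contribution is the converse, that there is no other source of a guarantee.

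Section 2 recalls the tests. Section 3 states the general characterization, and Section 4 classifies the safe shapes. Section 5 gives the polynomial examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Review of Coordinate Tests and the Coverage Condition

Let $\mathbf X\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular. Put $\mathbf Z=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu)$ and $\omega_i=\mathbf e_i^T\boldsymbol\Sigma^{-1}\mathbf e_i$. The standardized residual

$$R=\omega_i^{-1/2}\mathbf e_i^T\boldsymbol\Sigma^{-1}(\mathbf X-\boldsymbol\mu)=\omega_i^{1/2}\{X_i-E(X_i\mid\mathbf X_{-i})\}$$

is standard normal and independent of $(\mathbf X_{-i},\epsilon)$. For slices $J_1,\ldots,J_H$ with probabilities $p_h>0$, the statistic of Yu and Dong (2016) is $T_i^{\rm DR}=n\hat\theta_i$. Here $\hat\theta_i$ is the sample version of

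$$\theta_i=2\omega_i^2\sum_h p_h\{E(R^2\mid Y\in J_h)-1\}^2+4\omega_i\sum_h p_h\{E(R\mid Y\in J_h)\}^2 .$$

The SIR test uses only the second sum. The SAVE test uses $\sum_hp_h\{\mathrm{Var}(R\mid Y\in J_h)-1\}^2$, which vanishes exactly when $\theta_i$ does.

Thus $\theta_i=0$ for every slicing if and only if

$$E(R\mid Y)=0\quad\text{and}\quad E(R^2\mid Y)=1. \tag{2.1}$$

Under (2.1), the delta method gives $T_i^{\rm DR}=O_P(1)$ for fixed slices, as for an inactive predictor. If (2.1) fails, then $\theta_i>0$ for some pair of slices $\{Y\le t\}$, $\{Y>t\}$, and the statistic has order $n$.

The central space $\mathcal S_{Y|\mathbf Z}$ is the smallest subspace such that $Y$ is independent of $\mathbf Z$ given the projection of $\mathbf Z$ on it. The coverage condition, labelled (C4) by Yu and Dong, is as follows.

**(C4)** For every nonzero $\boldsymbol\eta\in\mathcal S_{Y|\mathbf Z}$, at least one of $E(\boldsymbol\eta^T\mathbf Z\mid Y)$ and $\mathrm{Var}(\boldsymbol\eta^T\mathbf Z\mid Y)$ is nonconstant.

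## 3. A Characterization of Coverage

Let $S$ be any random element. Let $\mathcal H$ be a $k$-dimensional linear space of functions $h$ such that $h(S)$ has mean zero and all moments finite. Functions that agree almost surely are identified.

A *shape class* is a nonempty set $\mathcal F$ of nonconstant measurable real functions with two properties. Each $f(S)$ has all moments finite, and $a+cf\in\mathcal F$ whenever $f\in\mathcal F$, $a\in\mathbb R$, and $c>0$.

A *regression over* $\mathcal F$ is a variable $Y=F(S,W)$, with $F$ measurable and $W$ independent of $S$. The section $F(\cdot,W)$ must almost surely be constant or belong to $\mathcal F$, and must be nonconstant with positive probability. The regression is *blind* if $E\{h(S)\mid Y\}=0$ for all $h\in\mathcal H$.

We say that $\mathcal H$ *covers $\mathcal F$ with $q$ moments* if no regression over $\mathcal F$ with $E|Y|^q<\infty$ is blind. It *covers* $\mathcal F$ if this holds for some $q>0$. For a coordinate test, take $S=R$ and $W=(\mathbf X_{-i},\epsilon)$. For the whole central space, take $S=\mathbf Z$ and $W=\epsilon$.

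A *certificate* for $\mathcal F$ is a finite list $(h_1,m_1),\ldots,(h_L,m_L)$ of elements of $\mathcal H$ and positive integers with the following property. For every $f\in\mathcal F$, the numbers

$$\Lambda_l(f)=E\{h_l(S)f(S)^{m_l}\},\qquad l=1,\ldots,L,$$

are not all zero, and the first nonzero one is positive. The *degree* of the certificate is $\max_l m_l$.

**Theorem 1.** *The space $\mathcal H$ covers a shape class $\mathcal F$ if and only if $\mathcal F$ has a certificate. More precisely:*

(a) *If $\mathcal F$ has a certificate of degree $M$, then every regression over $\mathcal F$ with $E|Y|^q<\infty$ for some $q>M$ satisfies $\mathrm{Cov}\{h_l(S),Y^{m_l}\}>0$ for some $l$.*

(b) *If $\mathcal H$ covers $\mathcal F$ with $q$ moments, then $\mathcal F$ has a certificate of degree at most $q+1$ and length at most $k(q+1)$.*

No convexity, compactness, or smoothness is assumed of $\mathcal F$.

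The substance is part (b). Blindness imposes infinitely many equations, one for each transformation of $Y$, and they must be solved exactly by a probability distribution on $\mathcal F$. The proof turns them into a finite linear system of Mellin transforms. Either this system has a solution that is positive on $[0,q]$, which we convert into a blind regression, or there is a separating functional. Averaging that functional over shifts of the response produces an integer power.

## 4. The Shapes Covered by Directional Regression

Now let $S$ be real, with a positive density on $\mathbb R$ and $Ee^{c|S|}<\infty$ for all $c$. Let $\mathcal H_k$ be the polynomials of degree at most $k$ with mean zero.

Call a shape class *unit-free* if it is closed under $f\mapsto f(b+d\,\cdot)$ for $b\in\mathbb R$ and $d>0$, and each member satisfies $|f(x)|\le Ce^{C|x|}$ for some $C=C(f)$. For such a class, it makes no difference whether sections are taken in $X_i$ or in $R$. Write $D^j$ for the $j$th distributional derivative. Monotonicity is meant in the weak sense.

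**Theorem 2.** *Let $\mathcal F$ be unit-free. Then $\mathcal H_k$ covers $\mathcal F$ if and only if there are finitely many signs $\delta_l$ and integers $1\le j_l\le k$, $m_l\ge1$, such that for each $f\in\mathcal F$ the distributions*

$$\delta_1D^{j_1}(f^{m_1}),\ \ldots,\ \delta_LD^{j_L}(f^{m_L})$$

*are not all zero and the first nonzero one is nonnegative.*

*If there is no such list, then for every $q>0$ there is a blind regression with all sections in $\mathcal F$, with $E|Y|^q<\infty$, and with $Y$ not independent of $S$.*

The criterion does not depend on the distribution of $S$. For the tests of Section 2, it takes a simple form.

**Corollary 1.** *Let $\mathbf X$ be nonsingular normal and let $\mathcal F$ be unit-free.*

(a) *Suppose the members of $\mathcal F$ are all increasing, all decreasing, all convex, or all concave. If $X_i$ is active, its nonconstant sections lie in $\mathcal F$, and $E|Y|^q<\infty$ for some $q>2$, then $\theta_i>0$ for some slicing. In fact, one of*

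$$E(RY),\qquad E\{(R^2-1)Y\},\qquad E\{(R^2-1)Y^2\}$$

*is nonzero.*

(b) *In every other case, and for every $q>0$, there is a regression with $E|Y|^q<\infty$ in which $X_i$ is the only active predictor, all its sections lie in $\mathcal F$, and $E(\mathbf X\mid Y)$ and $\mathrm{Var}(\mathbf X\mid Y)$ are constant.*

*For SIR, the corresponding dichotomy holds with only the two monotone classes.*

The guarantees cannot be pooled. Knowing that each section is either increasing or convex is not enough. Neither is knowing that each section is U-shaped.

**Corollary 2.** (a) *The nonconstant polynomials of degree at most $r$ are covered by $\mathcal H_k$ if and only if $k\ge2r$.*

(b) *A unit-free class containing a bounded nonmonotone function is not covered by any $\mathcal H_k$.*

Damian et al. (2024) call the order of the first informative inverse moment of a Gaussian single-index model its generative exponent. For a fixed polynomial link with additive normal error, this exponent is at most two. By (a), for random polynomials of degree at most $r$ with $E|Y|^q<\infty$, $q>2$, its largest value is exactly $2r$.

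We turn to the whole central space. Call a shape class on $\mathbb R^p$ *affine invariant* if it is closed under $f\mapsto f(\mathbf b+\mathbf A\,\cdot)$ for all $\mathbf b$ and all invertible $\mathbf A$, and each member satisfies a bound $|f(\mathbf z)|\le Ce^{C\|\mathbf z\|}$.

**Theorem 3.** *Let $\mathbf Z\sim N(\mathbf 0,\mathbf I_p)$ and let $\mathcal F$ be affine invariant. Consider regressions $Y=F(\mathbf Z,\epsilon)$ with $F(\cdot,\epsilon)\in\mathcal F$.*

(a) *If the members of $\mathcal F$ are all convex or all concave, then* (C4) *holds whenever $E|Y|^q<\infty$ for some $q>2$.*

(b) *Otherwise, for every $q>0$, there is such a regression with $E|Y|^q<\infty$ and $\mathcal S_{Y|\mathbf Z}\ne\{\mathbf 0\}$ for which $E(\mathbf Z\mid Y)=\mathbf 0$ and $\mathrm{Var}(\mathbf Z\mid Y)=\mathbf I_p$.*

## 5. Explicit Polynomial Regressions

The blind regressions above have coefficients with specially constructed distributions. The same cancellation occurs in the ordinary model

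$$Y=P(\mathbf X)+\epsilon,\qquad \mathbf X\sim N(\mathbf 0,\mathbf I_p), \tag{5.1}$$

where $P$ is a polynomial and $\epsilon$ is an independent normal error.

Call $X_i$ *hidden* if $E(X_i\mid Y)=0$ and $E(X_iX_j\mid Y)=I(i=j)$ for all $j$. In that case the $i$th rows of the SIR, SAVE, and DR kernel matrices vanish under every slicing. Distinct letters below denote disjoint blocks of predictors.

**Theorem 4.** *Consider model* (5.1).

(a) *If $P$ has degree at most two, then* (C4) *holds.*

(b) *For the cubic $P=X_5(X_1^2-X_2^2-X_3^2-X_4^2)$, the active predictor $X_1$ is hidden.*

(c) *Let $N\ge1$, $\mathbf U\in\mathbb R^2$, $\mathbf T\in\mathbb R^3$, and*

$$P=V\left[\left\{\sum_{l=0}^N\binom Nl^{1/2}X_{l+1}U_1^lU_2^{N-l}\right\}^2-\|\mathbf U\|^{2N}\|\mathbf T\|^2\right].$$

*All $N+7$ predictors are active, and $X_1,\ldots,X_{N+1}$ are hidden.*

(d) *Let $\mathbf U,\mathbf U'\in\mathbb R^7$, $\mathbf T\in\mathbb R^3$, and*

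$$P=V\left\{(X_1^2-\|\mathbf U\|^2)^2-4\|\mathbf T\|^2\|\mathbf U'\|^2\right\}.$$

*Then $X_1$ is active, and $E(X_1^j\mid Y)$ is constant for $j=1,\ldots,7$.*

Parts (b) and (d) attain the order $2r$ of Corollary 2 for $r=2$ and $r=4$.

## 6. Discussion

Our results do not conflict with the consistency theorem of Yu and Dong (2016), which assumes (C4). They determine which invariant shape restrictions can replace that assumption.

The guarantees concern the worst case over a class. The blind regressions involve exact cancellation, and we do not claim that they are typical. They have any prescribed finite number of moments, and further restrictions, such as a bounded response, may enlarge the safe classes. The positive statements hold for some slicing, which need not be one chosen in advance. Procedures that condition on previously estimated directions use more than the inverse moments studied here.

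One question remains open. Corollary 2 gives arbitrarily high orders for links that are polynomial in the tested predictor. For model (5.1), which is polynomial in all predictors, our examples reach order eight. We do not know whether the order is unbounded there.

## Appendix: Proofs

Write $E(hf^m)$ for $E\{h(S)f(S)^m\}$. Let $\mathcal L$ be the set of Laplace transforms $u(z)=\int e^{zx}\nu(dx)$ of real signed measures such that $\int e^{zx}|\nu|(dx)<\infty$ for all $z>-1/2$. Such a transform is analytic on $(-1/2,\infty)$ and determines $\nu$. Products correspond to convolutions, so $\mathcal L$ is an algebra without zero divisors.

Making a signed measure positive by convolution is a known device; see Diamond and Essén (1978) and Ruzsa and Székely (1983). We prove the version needed.

**Lemma A.1.** (a) *If $u\in\mathcal L$ and $u(\sigma)=0$ for some $\sigma>-1/2$, then $u(z)/(z-\sigma)\in\mathcal L$.*

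(b) *Suppose the transforms of $\nu_1,\ldots,\nu_N$ belong to $\mathcal L$ and are positive on $[\alpha,\beta]$, where $-1/2<\alpha<\beta$. Then there is a positive function $\kappa$ such that every $\nu_l*\kappa$ is positive everywhere and $\int e^{zx}\kappa(x)dx<\infty$ for $\alpha<z<\beta$.*

**Proof of Lemma A.1.** For (a), use the density

$$e^{-\sigma x}\int_{y>x}e^{\sigma y}\nu(dy)=-e^{-\sigma x}\int_{y\le x}e^{\sigma y}\nu(dy).$$

Apply Fubini's theorem to the first expression when $z>\sigma$, and to the second when $z<\sigma$. The transform converges absolutely and equals $u(z)/(z-\sigma)$. Convergence at $\sigma$ follows by convexity.

For (b), let $V'(x)=\min\{\beta,\max(\alpha,x)\}$ and $\kappa(x)=\exp\{-TV(x/T)\}$. This function has the stated integrability. By the mean value theorem, $\kappa(x-y)/\kappa(x)=e^{\vartheta y}$ for some $\vartheta\in[\alpha,\beta]$ with $|\vartheta-V'(x/T)|\le|y|/T$. If $u_l$ is the transform of $\nu_l$, then

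$$\left|\frac{(\nu_l*\kappa)(x)}{\kappa(x)}-u_l\{V'(x/T)\}\right|\le\frac1T\int y^2(e^{\alpha y}+e^{\beta y})|\nu_l|(dy).$$

For large $T$, the right side is smaller than $\min_{[\alpha,\beta]}u_l$ for every $l$. ∎

**Lemma A.2.** *Let $\mathcal G$ be a shape class and let $q>0$. At least one of the following holds.*

(I) *There are $h\in\mathcal H$ and an integer $1\le m\le q+1$ such that, for all $f\in\mathcal G$, we have $E(hf^l)=0$ for $0\le l<m$ and $E(hf^m)\ge0$. The last inequality is strict for some $f$.*

(II) *There is a blind regression $Y=e^Af_J(S)$ with $E|Y|^q<\infty$, where $f_1,\ldots,f_N\in\mathcal G$ and $(J,A)$ is independent of $S$. Moreover, $Y$ can be chosen not independent of $S$ if*

$$\dim\mathrm{span}\{f^n:f\in\mathcal G\}>2k+1\quad\text{for some integer }n\ge1. \tag{A.1}$$

**Proof of Lemma A.2.**

*Step 1: A linear system.* Let $\mathcal G_0=\{f\in\mathcal G:E|f|^{-1/2}<\infty\}$. By Fubini's theorem, for every $f\in\mathcal G$ we have $a+f\in\mathcal G_0$ for almost every $a$.

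For $f\in\mathcal G_0$, let $\mathbf M_f(z)$ be the column with the $2k$ entries

$$E\{h|f|^zI(f>0)\},\qquad E\{h|f|^zI(f<0)\},$$

where $h$ runs through a basis of $\mathcal H$. These entries belong to $\mathcal L$ by Hölder's inequality. The corresponding vector $\boldsymbol\nu_f$ of signed measures consists of weighted distributions of $\log|f(S)|$.

If all columns vanish, then $Y=f(S)$ satisfies (II) for any $f\in\mathcal G_0$. Otherwise let $\rho\ge1$ be the largest size of a minor of the array $(\mathbf M_f)_{f\in\mathcal G_0}$ that is not identically zero.

Fix $\sigma\in[0,q]$. Call a $\rho\times\rho$ minor $\Delta$ *admissible at* $\sigma$ if its order of vanishing $e$ at $\sigma$ is least among all such minors. Let its columns come from $f_1,\ldots,f_\rho$. Since the array has rank $\rho$, Cramer's rule gives, in all rows,

$$\mathbf M_f=\sum_{a=1}^\rho c_{f,a}\mathbf M_{f_a},\qquad c_{f,a}=\frac{\Delta_{f,a}}{\Delta}. \tag{A.2}$$

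Here $\Delta_{f,a}$ is $\Delta$ with $f_a$ replaced by $f$. Every $\Delta_{f,a}$ vanishes to order at least $e$, so $\mathbf c_f=(c_{f,1},\ldots,c_{f,\rho})^T$ is analytic at $\sigma$. The vectors $\mathbf c_{f_a}$ are the coordinate unit vectors.

*Step 2: Separation implies* (I). Suppose that, for some $\sigma\in[0,q]$ and some admissible minor, there is $\boldsymbol\lambda\ne\mathbf 0$ with

$$\boldsymbol\lambda^T\mathbf c_f(\sigma)\ge0\quad\text{for all }f\in\mathcal G_0. \tag{A.3}$$

The inequality is strict for one of $f_1,\ldots,f_\rho$, say $f_*$.

We have $c_{f,a}(\sigma)=\Delta_{f,a}^{(e)}(\sigma)/\Delta^{(e)}(\sigma)$. By cofactor expansion, the left side of (A.3) is therefore a fixed linear combination of the entries of $\mathbf M_f$ and their derivatives at $\sigma$. It equals $E\psi\{S,f(S)\}$ for a function

$$\psi(s,y)=|y|^\sigma\sum_{l=0}^{e}h_l^{\,\mathrm{sgn}(y)}(s)(\log|y|)^l,\qquad h_l^\pm\in\mathcal H.$$

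Put $\Psi(s,y)=\int_0^y\psi(s,t)dt$. For $f\in\mathcal G$ and $t>0$, define

$$I_f(t)=\int_{-t}^tE\psi\{S,a+f(S)\}\,da=E\Psi\{S,t+f(S)\}-E\Psi\{S,-t+f(S)\}.$$

The integrand is nonnegative for almost every $a$, so $I_f$ is nonnegative and nondecreasing.

Let $K(s)$ be the sum of the absolute values of a basis of $\mathcal H$. Averages of $|\psi(s,a+y)|$ over $|a|\le t\le1$ are bounded by a constant times $K(s)(|y|^{-1/4}+1+|y|^{q+1})$. This bound is integrable at $y=f_*(s)$. Dominated convergence gives $I_{f_*}(t)/(2t)\to E\psi\{S,f_*(S)\}>0$ as $t\downarrow0$. By monotonicity, $I_{f_*}(t)$ is bounded away from zero as $t\to\infty$.

On each half-line, $\Psi(s,y)$ is $|y|^{\sigma+1}$ times a polynomial in $\log|y|$ with coefficients in $\mathcal H$. Expand it about $\pm t$ to order $M=\lfloor\sigma\rfloor+1$, for large $t$. On $\{|f|\le t/2\}$, the remainder is at most a constant times

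$$K|f|^{M+1}t^{\sigma-M}(\log t)^e.$$

On $\{|f|>t/2\}$, it is at most a constant times $K(1+|f|)^{q+2}$. Both contributions have expectation tending to zero. The term of order zero has mean zero. Hence

$$I_f(t)=\sum_{m=1}^M\sum_{l=0}^e t^{\sigma+1-m}(\log t)^l\,E(h_{m,l}f^m)+o(1),$$

where the functions $h_{m,l}\in\mathcal H$ do not depend on $f$.

The factors $t^{\sigma+1-m}(\log t)^l$ have distinct orders of growth, and none tends to zero. At least one coefficient is nonzero at $f_*$. Among the coefficients that are not identically zero on $\mathcal G$, take the one with the fastest growing factor. Since $I_f\ge0$, this coefficient $E(hf^m)$ is nonnegative throughout $\mathcal G$.

Let $m'\le m$ be the least exponent for which $E(hf^{m'})$ is not identically zero on $\mathcal G$. Expanding $E\{h(a+f)^m\}\ge0$ and letting $a\to\infty$ shows that $E(hf^{m'})\ge0$ on $\mathcal G$. Thus (I) holds with $m'$.

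*Step 3: Absence of separation implies blindness.* Suppose (A.3) never occurs. Fix $\sigma\in[0,q]$ and an admissible minor. By compactness of the unit sphere, there is a finite set $\mathcal E_\sigma\subset\mathcal G_0$, containing $f_1,\ldots,f_\rho$, such that

$$\max_{\|\boldsymbol\lambda\|=1}\ \min_{f\in\mathcal E_\sigma}\boldsymbol\lambda^T\mathbf c_f(\sigma)<0.$$

This inequality persists near $\sigma$. The same minor remains admissible near $\sigma$, because its zeros are isolated. Cover $[0,q]$ by finitely many such neighborhoods. Let $\mathcal E$ be any finite subset of $\mathcal G_0$ containing the corresponding sets $\mathcal E_\sigma$.

Now take any $\sigma\in[0,q]$, with the admissible minor supplied by this cover. The vectors $\mathbf c_f(\sigma)$, $f\in\mathcal E$, generate $\mathbb R^\rho$ as a convex cone. Writing $-\sum_f\mathbf c_f(\sigma)$ as a nonnegative combination of them gives weights $w_f>0$ with $\sum_fw_f\mathbf c_f(\sigma)=\mathbf 0$.

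Let $\mathcal E'=\mathcal E\setminus\{f_1,\ldots,f_\rho\}$, and set

$$u_f^\sigma(z)=\frac{w_f\Delta(z)}{(z-\sigma)^e}\quad(f\in\mathcal E'),\qquad u_{f_a}^\sigma(z)=-\sum_{f\in\mathcal E'}\frac{w_f\Delta_{f,a}(z)}{(z-\sigma)^e}.$$

These functions belong to $\mathcal L$ by Lemma A.1(a). By (A.2), they solve

$$\sum_{f\in\mathcal E}u_f(z)\mathbf M_f(z)\equiv\mathbf 0. \tag{A.4}$$

Also, $u_f^\sigma(\sigma)=w_f\Delta^{(e)}(\sigma)/e!$ for every $f\in\mathcal E$. After a common change of sign if necessary, all components are positive near $\sigma$.

Choose finitely many points $\sigma_t$ whose neighborhoods of positivity cover $[0,q]$, and a subordinate continuous partition of unity $\chi_t$. Every component of $\sum_t\chi_t\mathbf u^{\sigma_t}$ is positive on $[0,q]$. Approximate each $\chi_t$ uniformly by a polynomial in $e^z$, which belongs to $\mathcal L$. We obtain a solution $\mathbf u\in\mathcal L^{\mathcal E}$ of (A.4) that is positive on $[0,q]$. By continuity it is positive on some $[\alpha,\beta]$ with $-1/2<\alpha<0$ and $\beta>q$.

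Let $\mu_f$ have transform $u_f$, and take $\kappa$ from Lemma A.1(b). The functions $\pi_f=\mu_f*\kappa$ are positive and integrable. Rescale $\kappa$ so that their total mass is one. Choose $(J,A)$ independently of $S$, with

$$P(f_J=f,\ A\in dx)=\pi_f(x)dx,$$

and put $Y=e^Af_J(S)$. Then $P(Y=0)=0$, and $E|Y|^q<\infty$ because $q<\beta$.

The distributions of $\log|Y|$ weighted by $h(S)I(\pm Y>0)$ form the vector

$$\sum_f\pi_f*\boldsymbol\nu_f=\kappa*\sum_f\mu_f*\boldsymbol\nu_f.$$

This is zero by (A.4). Thus $Y$ is blind.

*Step 4: Dependence.* Assume (A.1). Polynomial interpolation in $a$, applied to $(a+f)^n$, shows that $\mathcal G_0$ gives the same span in (A.1) as $\mathcal G$. Choose $g_1,\ldots,g_{2k+1}\in\mathcal G_0$ whose $n$th powers are linearly independent modulo constants, and include them in $\mathcal E$.

The system (A.4) has $2k$ equations, so it has a nonzero solution $\mathbf v$ over $\mathcal L$ supported on these functions. After division by a power of $z-n$, we may assume $\mathbf v(n)\ne\mathbf 0$. For small $\delta>0$, both $\mathbf u$ and $\mathbf u+\delta\mathbf v$ are positive on $[\alpha,\beta]$, and both produce blind regressions.

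Suppose both responses were independent of $S$. For every bounded $\varphi$ with $E\varphi(S)=0$, taking transforms and subtracting would give

$$\sum_lv_{g_l}(z)E\{\varphi|g_l|^zI(\pm g_l>0)\}=0$$

on $(\alpha,\beta)$, and hence for all $z>-1/2$. At $z=n$, this makes $\sum_lv_{g_l}(n)g_l^n$ uncorrelated with every $\varphi$. That function is then constant, a contradiction. ∎

**Proof of Theorem 1.** For (a), let $l$ be the first index such that $\Lambda_l\{F(\cdot,W)\}$ is nonzero with positive probability. The earlier functionals vanish almost surely, and all functionals vanish on constants. Hence $\Lambda_l\{F(\cdot,W)\}\ge0$ almost surely. Hölder's inequality and Fubini's theorem give $E\{h_l(S)Y^{m_l}\}>0$.

For (b), we use a facial reduction argument in the manner of Borwein and Wolkowicz (1981). Put $\mathcal G_1=\mathcal F$. If $\mathcal G_l\subset\mathcal F$ is a shape class, coverage excludes (II). So (I) supplies a pair $(h_l,m_l)$. Let

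$$\mathcal G_{l+1}=\{f\in\mathcal G_l:\Lambda_l(f)=0\}.$$

The equalities in (I) give $\Lambda_l(a+cf)=c^{m_l}\Lambda_l(f)$ on $\mathcal G_l$. Thus $\mathcal G_{l+1}$ is empty or is again a shape class.

The functionals $\Lambda_l$ are linearly independent, since each is nonzero at a point where all earlier ones vanish. They lie in a space of dimension at most $k(q+1)$. The process therefore reaches the empty set within $k(q+1)$ steps, and the resulting list is a certificate. ∎

**Lemma A.3.** *Suppose $S$ has a positive density on $\mathbb R^p$. Every shape class that is closed under translations of the argument satisfies* (A.1).

**Proof of Lemma A.3.** Take a member $f$. If the law of $f(S)$ has infinite support, then the functions $(a+f)^n$ span a space of dimension $n+1$.

Otherwise $f$ is not almost everywhere equal to a continuous function. Suppose its translates spanned a finite-dimensional space. Mollification would map this space into itself and converge to the identity on it, so some mollification would be onto. Every member would then be smooth, a contradiction. So (A.1) holds with $n=1$. ∎

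**Proof of Theorem 2.** Let $p_j$ be the monic orthogonal polynomial of degree $j$ for the law of $S$, with zeros $x_1,\ldots,x_j$. If $D^jg\ge0$, then $g$ has a version whose divided differences of order $j$ are nonnegative. Subtracting the polynomial that interpolates $g$ at these zeros gives

$$E(p_jg)=E\{p_j(S)^2\,g[x_1,\ldots,x_j,S]\}\ge0.$$

Equality holds exactly when $D^jg=0$. A list as in the theorem therefore yields the certificate $(\delta_lp_{j_l},m_l)$, and Theorem 1 gives coverage.

Conversely, fix $q$. Let $\mathcal G\subset\mathcal F$ be unit-free and satisfy (I) with $(h,m)$. Let $j$ be the least integer with $E\{h(S)S^j\}\ne0$, and let $\delta$ be the sign of this number. Since $h$ is a nonzero element of $\mathcal H_k$, we have $1\le j\le k$.

For $f\in\mathcal G$ and $1\le l\le m$, put $g=f^l*\varphi$, where $\varphi$ is nonnegative, smooth, and compactly supported. Taylor's theorem and the growth conditions give, as $d\downarrow0$,

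$$E\{h(S)g(b+dS)\}=\frac{d^j}{j!}E\{h(S)S^j\}\,g^{(j)}(b)+O(d^{j+1}).$$

By (I) and invariance, the left side is zero for $l<m$ and nonnegative for $l=m$. Consequently

$$D^j(f^l)=0\quad(l<m),\qquad \delta D^j(f^m)\ge0\qquad\text{for all }f\in\mathcal G. \tag{A.5}$$

The last distribution is nonzero for some $f$. Otherwise every $f^m$ would be a polynomial of degree less than $j$, and $E(hf^m)$ would vanish on $\mathcal G$.

By (A.5), the set $\{f\in\mathcal G:D^j(f^m)=0\}$ is empty or unit-free. Start with $\mathcal F$ and repeat this reduction. No pair $(j,m)$ can recur, and there are at most $k(q+1)$ pairs. Either we reach the empty set, which gives the required list, or we reach a unit-free class for which (I) fails. In the second case, Lemmas A.2 and A.3 give a blind regression with $E|Y|^q<\infty$ in which $Y$ is not independent of $S$. If no list exists, this happens for every $q$. ∎

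**Proof of Corollary 1.** The lists $(Df)$ and $(-Df)$ work for the monotone classes. The lists $(D^2f,D^2(f^2))$ and $(-D^2f,D^2(f^2))$ work for the convex and concave classes. An active predictor has nonconstant sections with positive probability, so Theorem 1(a), with $S=R$, proves (a).

If $\mathcal H_2$ covers $\mathcal F$, then (A.5) holds on $\mathcal F$ with $j\le2$. Whatever the value of $m$, it implies $\delta D^jf\ge0$ for all $f\in\mathcal F$. This gives one of the four classes. For $\mathcal H_1$, it gives one of the two monotone classes.

In every other case, apply Theorem 2 with $S$ equal to the standardized $X_i$, and use $W$ as the error. The response depends on $\mathbf X$ only through $X_i$ and is not independent of it, so $X_i$ is the only active predictor. By normality, the conditional expectation given $S$ of a polynomial of degree at most $k$ in $\mathbf X$ is a polynomial of degree at most $k$ in $S$. Its conditional expectation given $Y$ is therefore constant. ∎

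**Proof of Corollary 2.** For (a), the list $D^{2r}(f^2),D^{2r-2}(f^2),\ldots,D^2(f^2)$ proves sufficiency.

For necessity, apply (A.5) to the whole class. The case $m=1$ is impossible, because the class is closed under $f\mapsto-f$ and $D^jf$ is nonzero for some member. If $m\ge3$, then $D^j(x^{2r})=0$, so $j>2r$. If $m=2$, then $D^j(x^r)=0$, so $j>r$. Suppose in this case that $j<2r$. For $f=x^{j-r}+tx^r$, we have $(f^2)^{(j)}(0)=2t\,j!$. This takes both signs, contradicting (A.5). Hence $k\ge j\ge2r$.

For (b), coverage would give $\delta D^jf\ge0$ for the bounded nonmonotone member $f$. Necessarily $j\ge2$. For every mollifier $\varphi$, the function $\delta D^{j-2}(f*\varphi)$ is bounded and convex, hence constant. So $f*\varphi$ is a bounded polynomial. It follows that $f$ is constant, a contradiction. ∎

**Proof of Theorem 3.** For (a), suppose (C4) fails at a unit vector $\boldsymbol\eta\in\mathcal S_{Y|\mathbf Z}$. Then $S=\boldsymbol\eta^T\mathbf Z$ satisfies (2.1). Take $W=(\mathbf Z-\boldsymbol\eta S,\epsilon)$. The sections are all convex or all concave, so Theorem 1(a) forces them to be almost surely constant. Thus $\mathcal S_{Y|\mathbf Z}\subset\boldsymbol\eta^\perp$, a contradiction.

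For (b), let $\mathcal H$ be the centered polynomials of degree at most two in $\mathbf Z$. By Lemmas A.2 and A.3, it suffices to exclude (I). If (I) holds, there is a nonzero function

$$h(\mathbf z)=\mathbf b^T\mathbf z+\mathbf z^T\mathbf B\mathbf z-\mathrm{tr}\,\mathbf B,\qquad \mathbf B=\mathbf B^T,$$

with $E(hf)\ge0$ on $\mathcal F$. Any mollification $g$ of a member then satisfies $E\{h(\mathbf Z)g(\mathbf x+d\mathbf A\mathbf Z)\}\ge0$ for all $\mathbf x$, all $d>0$, and all invertible $\mathbf A$.

Letting $d\downarrow0$ gives $(\mathbf A\mathbf b)^T\nabla g(\mathbf x)\ge0$. If $\mathbf b\ne\mathbf 0$, this makes every $g$ constant, which is impossible. Thus $\mathbf b=\mathbf 0$, and the next term gives

$$\mathrm{tr}\{\mathbf B\mathbf A^T\nabla^2g(\mathbf x)\mathbf A\}\ge0.$$

By continuity this holds for all $\mathbf A$. Choose $\mathbf u$ with $\mathbf u^T\mathbf B\mathbf u\ne0$, and take $\mathbf A=\mathbf v\mathbf u^T$. Then $(\mathbf u^T\mathbf B\mathbf u)\,\mathbf v^T\nabla^2g(\mathbf x)\mathbf v\ge0$ for all $\mathbf v$, $\mathbf x$, and $g$. The members of $\mathcal F$ are therefore all convex or all concave, contrary to assumption. ∎

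**Proof of Theorem 4.** For (a), suppose (C4) fails at a unit vector $\boldsymbol\eta$ in the central space. For small real $t$, Gaussian integration shows that $\log Ee^{tP(\mathbf X+s\boldsymbol\eta)}$ is a polynomial of degree at most two in $s$.

The first two derivatives of $Ee^{tP(\mathbf X+s\boldsymbol\eta)}$ at $s=0$ are $E(\boldsymbol\eta^T\mathbf X\,e^{tP})$ and $E[\{(\boldsymbol\eta^T\mathbf X)^2-1\}e^{tP}]$. Both vanish, because the corresponding expectations with $e^{tY}$ vanish. So the law of $P(\mathbf X+s\boldsymbol\eta)$ does not depend on $s$.

If $P(\mathbf x+s\boldsymbol\eta)$ had positive degree in $s$, so would $E\{P(\mathbf X+s\boldsymbol\eta)^2\}$. Hence $P$ is invariant along $\boldsymbol\eta$, a contradiction.

For (b), put $Q=X_1^2-X_2^2-X_3^2-X_4^2$. Then

$$E\{(X_1^2-1)e^{\mathrm itQ}\}=\{(1-2\mathrm it)^{-3/2}-(1-2\mathrm it)^{-1/2}\}(1+2\mathrm it)^{-3/2}=\frac{2\mathrm it}{(1+4t^2)^{3/2}}.$$

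This is odd in $t$. Replacing $t$ by $tX_5$ and averaging gives $E\{(X_1^2-1)e^{\mathrm itY}\}=0$ for all $t$. Hence $E(X_1^2\mid Y)=1$. The other identities follow from the symmetry $X_1\mapsto-X_1$.

For (c), let $\mathbf X_*=(X_1,\ldots,X_{N+1})^T$. By the binomial theorem, the vector $\mathbf v$ with entries $\binom Nl^{1/2}U_1^lU_2^{N-l}/\|\mathbf U\|^N$ has unit length, and

$$P=\|\mathbf U\|^{2N}V\{(\mathbf v^T\mathbf X_*)^2-\|\mathbf T\|^2\}.$$

Given $\mathbf U$, the component of $\mathbf X_*$ orthogonal to $\mathbf v$ is standard normal on $\mathbf v^\perp$ and independent of $(Y,\mathbf v^T\mathbf X_*)$. The calculation in (b) therefore gives

$$E(\mathbf X_*\mathbf X_*^T-\mathbf I\mid Y,\mathbf U)=\mathbf v\mathbf v^T\,E\{(\mathbf v^T\mathbf X_*)^2-1\mid Y,\mathbf U\}=\mathbf 0.$$

The symmetry $\mathbf X_*\mapsto-\mathbf X_*$ gives the remaining identities. Every listed predictor occurs in $P$, and so is active.

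For (d), odd moments vanish by symmetry. Put $Q=X_1^2-\|\mathbf U\|^2$. Weighting by $X_1^{2l}/E(X_1^{2l})$ changes the law of $X_1^2$ to $\chi^2_{2l+1}$. For $0\le l\le3$, the real part of the resulting characteristic function of $Q$ is

$$\left\{1-4\binom{3-l}{2}t^2\right\}(1+4t^2)^{-7/2}.$$

Thus, for each centered even polynomial $h$ of degree at most six, there is a constant $c_h$ such that

$$E\{h(X_1)\cos tQ\}=c_h\{(1+4t^2)^{-7/2}-(1+4t^2)^{-5/2}\}.$$

The function $(1+4t^2)^{-d/2}$ is the characteristic function of a symmetric variable whose square is distributed as $4\chi_1^2\chi_d^2$, with independent factors. Hence

$$E\{h(X_1)e^{\mathrm itQ^2}\}=c_h\left(Ee^{4\mathrm it\chi_1^2\chi_7^2}-Ee^{4\mathrm it\chi_1^2\chi_5^2}\right)=8\mathrm it\,c_h\,Ee^{4\mathrm it\chi_3^2\chi_7^2}.$$

The last equality follows by conditioning on $\chi_1^2$, whose size-biased law is $\chi_3^2$.

Subtracting $4\|\mathbf T\|^2\|\mathbf U'\|^2$ from $Q^2$ turns this expression into $8\mathrm it\,c_h|Ee^{4\mathrm it\chi_3^2\chi_7^2}|^2$, which is odd in $t$. Averaging over $V$ as in (b) gives $E\{h(X_1)\mid Y\}=0$. ∎
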